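\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nh}{\widehat{\mathcal{N}}}
\newcommand{\T}{{\mathbb{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{Lower bounds for the limiting normal cone to the graph of the subdifferential mapping of the spectral norm}
\author{Claude}
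\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what is possible when Liu and Pan's description of the limiting normal cone to the graph of the nuclear norm subdifferential is carried over to the spectral norm on $m\times m$ matrices. A union over $O(m^2)$ real parameters, with polynomial conditions of bounded degree and one passage to the limit, still describes the cone at every point. At an explicit point, $\Omega(m^2)$ parameters are necessary for such a formula. Without parameters, the optimal worst-case degree is $2^{\Theta(m^2)}$. At an explicit point, membership in the cone is also $\exists\R$-complete, and NP-hard to decide up to an inverse polynomial distance. The lower bounds hold as well for $\omega\|\cdot\|_*+(1-\omega)\|\cdot\|_{(\kappa)}$ with fixed $0\le\omega<1$ and fixed $\kappa$, where $\|\cdot\|_{(\kappa)}$ is the Ky Fan norm.
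\end{abstract}

\section{Introduction}

Let $\R^{m\times m}$ carry the trace inner product, and let $\sigma_1(Z)\ge\cdots\ge\sigma_m(Z)$ be the singular values of $Z\in\R^{m\times m}$. Weights $w_1\ge\cdots\ge w_m\ge0$ with $w_1>0$ define the norm $\|Z\|_w:=\sum_i w_i\sigma_i(Z)$. Examples are the nuclear norm $\|\cdot\|_*$, the spectral norm $\|\cdot\|$, and the Ky Fan norm $\|\cdot\|_{(\kappa)}$, which is the sum of the $\kappa$ largest singular values. For smooth $f$ and $g$, consider the problem
\begin{equation}\label{prob}
 \min_x\big\{f(x):\ g(x)\in\gph\partial\|\cdot\|_w\big\}.
\end{equation}
Its M-stationarity conditions are written in terms of the limiting normal cone to $\gph\partial\|\cdot\|_w$. The same cone gives the coderivative of the projection onto the dual unit ball.

Liu and Pan \cite{LP} computed the regular and limiting normal cones for the nuclear norm, and applied them to rank regularized problems in \cite{LP2}. Formulas of this kind are also known for polyhedra \cite{DR}, the second-order cone \cite{YZ} and the semidefinite cone \cite{DSY,WZZ}. The regular cone in \cite{LP} is explicit. The limiting cone is a union over an orthogonal matrix and a limit of divided difference matrices, so it involves $O(m^2)$ real parameters. For the spectral and Ky Fan norms, derivatives of projections, second-order tangent sets and tilt stability criteria are available \cite{DST,Ding,LPS}. It is natural to ask for a usable formula for their limiting normal cones too. For the analogous vector norms there is no obstruction from continuous parameters, since the cone is a finite union of polyhedra.

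We show that for the spectral norm a formula of the Liu--Pan kind exists and has the best possible order of size. Suppose that $w_1>w_m$ and that $m_0$ of the weights equal $w_m$. For $1\le n<m_0$ put
\begin{equation}\label{base}
 p:=m-n,\quad \mu:=\frac1p\sum_{i=1}^pw_i,\quad
 \overline W:=\Diag(\mu I_p,w_mI_n),\quad
 \N_{w,n}:=\N_{\gph\partial\|\cdot\|_w}(0,\overline W).
\end{equation}
Our results are as follows.
\begin{itemize}
\item If $n$ is a multiple of $508$, a description of $\N_{w,n}$ with $e$ real parameters and polynomials of degree $d$ must have $(e+1)\log d=\Omega(n^2)$, however many cases it distinguishes. For the spectral norm this order is attained at every point of the graph, both with bounded degree and without parameters (Theorem \ref{thm-size}).
\item Fix $\kappa\ge1$ and $0\le\omega<1$. For the norm $\omega\|\cdot\|_*+(1-\omega)\|\cdot\|_{(\kappa)}$ and $n=m-\kappa-1$, membership in $\N_{w,n}$ is hard for the existential theory of the reals $\exists\R$, and it is $\exists\R$-complete if $\omega=0$. An approximate version is NP-hard (Theorem \ref{thm-hard}).
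\end{itemize}
The bounds thus apply to norms arbitrarily close to the nuclear norm. They require $w_1>w_m$, and none is claimed for the nuclear norm itself.

The closest hardness results that we know concern other tasks. Hou, Peng and Ding \cite{HPD} proved that projecting onto the semidefinite complementarity set is NP-hard. Yang, Gao and Yuan \cite{YGY} proved NP-hardness of verifying second-order optimality on determinantal varieties. In our problem the set and the base point are fixed for each $m$, and the only input is the candidate normal vector. Measuring a matrix problem by a degree obtained from intersection theory follows \cite{NRS}. Encoding polynomial systems by incidences of subspaces is familiar from quiver Grassmannians \cite{Rei}. The new step is to find such incidence problems inside the normal cone (Proposition \ref{embed}).

Throughout, $\mathbb{S}^n$ is the space of real symmetric matrices and $\mathbb{S}^n_+$ its positive semidefinite cone. We write $\mathcal S(M):=(M+M^\T)/2$ and $\mathcal X(M):=(M-M^\T)/2$, and use $*$ for adjoints. Distances refer to the Frobenius norm $\|\cdot\|_F$, and $\Proj_S$ is the metric projection onto $S$. The tangent, regular normal and limiting normal cones are $\mathcal T_S$, $\Nh_S$ and $\N_S$ (see \cite{RW}).

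\section{Preliminaries}

We first say what counts as a formula. A \emph{quantifier-free description of degree $d$} of a set $\Sigma$ is a finite Boolean combination of sign conditions on real polynomials of degree at most $d$ that defines $\Sigma$. A \emph{formula of type $(e,d)$}, with $e\ge0$ and $d\ge2$, is an equivalence
\[
 v\in\Sigma\iff\forall\varepsilon>0\ \ \exists\theta\in\R^e:\ \phi(v,\varepsilon,\theta),
\]
where $\phi$ is quantifier-free of degree $d$. The variable $\varepsilon$ allows a passage to the limit, as in \cite{LP}. The number of polynomials is not restricted. By quantifier elimination \cite[Theorem 14.16]{BPR}, such a formula yields a quantifier-free description of degree $d^{O(e+1)}$, with an absolute implied constant.

Let $\X$ be $\R^{n\times n}$ or $\mathbb{S}^n$. Define the mutually polar cones
\[
 \mathcal K:=\{(t,Z)\in\R\times\X:\|Z\|\le t\},\qquad
 \mathcal D:=\{(r,X)\in\R\times\X:r+\|X\|_*\le0\},
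\]
and their complementarity set $\Gamma:=\{(u,y)\in\mathcal K\times\mathcal D:\langle u,y\rangle=0\}$. A pair $(u,y)$ lies in $\Gamma$ iff $u\in\N_{\mathcal D}(y)$. The first of our three lemmas reduces $\N_{w,n}$ to $\N_\Gamma(0)$. Its last step is a case of the second-order chain rule of \cite{MO}.

\begin{lemma}\label{reduce}
In the setting of \eqref{base}, partition $G\in\R^{m\times m}$ into blocks of orders $p$ and $n$, and put
\[
 \begin{array}{lll}
 \X=\R^{n\times n},& \mathcal A(G):=(\tr G_{11},\,G_{22})&\text{if }w_m=0,\\[2pt]
 \X=\mathbb S^n,& \mathcal A(G):=(2\tr G_{11}+\tr G_{22},\,\mathcal S(G_{22}))&\text{if }w_m>0.
 \end{array}
\]
Then $\N_{w,n}=\{(G,\mathcal A^*\zeta):(\mathcal AG,\zeta)\in\N_\Gamma(0)\}$, and the same relation holds between the regular normal cones. Moreover, there is an explicit rational linear map $\mathcal L$ of norm $O(\sqrt m)$ such that
\begin{equation}\label{transfer}
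 \nu\in\N_\Gamma(0)\iff\mathcal L\nu\in\N_{w,n},\qquad
 \dist(\nu,\N_\Gamma(0))\le O(\sqrt m)\,\dist(\mathcal L\nu,\N_{w,n}).
\end{equation}
\end{lemma}
\begin{proof}
By von Neumann's trace inequality, $\|\cdot\|_w$ is the support function of
\[
 \mathbb B_w:=\{W:\|W\|_{(j)}\le w_1+\cdots+w_j\ \text{ for }j=1,\ldots,m\}.
\]
Hence $\gph\partial\|\cdot\|_w=\{(Z,W):Z\in\N_{\mathbb B_w}(W)\}$. Since $w_1>w_p=w_m$, we have $\mu>w_m$, and the constraints with $j<p$ are inactive at $\overline W$.

For $F\in\R^{p\times n}$ let $\widehat F$ be the skew matrix with upper right block $F$ and zero diagonal blocks. Consider
\[
 (F_1,F_2,W_1,W_2)\mapsto\exp(\widehat F_1)\Diag(W_1,W_2)\exp(\widehat F_2)
\]
near $(0,0,\mu I,w_mI)$. Its derivative there has diagonal blocks $\dot W_1,\dot W_2$ and off-diagonal blocks $w_m\dot F_1+\mu\dot F_2$ and $-(\mu\dot F_1+w_m\dot F_2)^\T$, so it is invertible. Thus $W_1,W_2$ are smooth functions of $W$ near $\overline W$, with derivatives $G\mapsto G_{11},G_{22}$ at $\overline W$. The constraints with $j\ge p$ amount to
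\[
 \|W_1\|_*-p\mu+\textstyle\sum_i\max(\sigma_i(W_2)-w_m,0)\le0.
\]
This is the condition $\Phi(W)\in\mathcal D$, where $\Phi(W):=(\|W_1\|_*-p\mu,\,W_2)$ if $w_m=0$, and
\[
 \Phi(W):=\big(2\|W_1\|_*-2p\mu+\tr M,\ M\big),\qquad M:=(W_2^\T W_2)^{1/2}-w_mI
\]
if $w_m>0$. The map $\Phi$ is smooth near $\overline W$, with $\Phi(\overline W)=0$, and $\Phi'(\overline W)=\mathcal A$ is onto.

Complete $\Phi$ to the local diffeomorphism $\Psi(W):=(\Phi(W),\Proj_{\ker\mathcal A}(W-\overline W))$. Near $(0,\overline W)$, the map $(Z,W)\mapsto((\Psi'(W)^*)^{-1}Z,\Psi(W))$ is a diffeomorphism carrying the graph onto
\[
 \{((u,0),(y,y')):(u,y)\in\Gamma,\ y'\in\ker\mathcal A\}.
\]
Because $Z=0$ at the base point, its derivative there is block diagonal, with blocks $(\Psi'(\overline W)^*)^{-1}$ and $\Psi'(\overline W)$. Pulling back normals \cite[Exercise 6.7]{RW} gives the stated formulas.

A right inverse of $\mathcal A$ is $\mathcal R(b,M):=\Diag(b'I_p,M)$, with $b'=b/p$ in the first case and $b'=(b-\tr M)/(2p)$ in the second. Put $\mathcal L(\xi,\zeta):=(\mathcal R\xi,\mathcal A^*\zeta)$. This maps $\N_\Gamma(0)$ into $\N_{w,n}$. Its left inverse $(G,H)\mapsto(\mathcal AG,\mathcal R^*H)$ maps $\N_{w,n}$ into $\N_\Gamma(0)$. Both maps have norm $O(\sqrt m)$, and \eqref{transfer} follows.
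\end{proof}

The second lemma finds an open region in which every limiting normal comes from a single smooth stratum of $\Gamma$.

\begin{lemma}\label{top}
Let $n\ge2$, and let $\nu=(b,-B,a,A)\in(\R\times\X)^2$ satisfy
\begin{equation}\label{region}
 |a|<\sigma_n(A),\qquad b>\|B\|_{(n-1)}.
\end{equation}
Then $\nu\in\N_\Gamma(0)$ iff there are an orthogonal $Y\in\X$ and $P\in\mathbb S^n_+$ with $YP\in\X$ and
\begin{equation}\label{system}
 \mathcal S(Y^\T A)=aI,\qquad \mathcal X\big(Y^\T(B-AP)\big)=0,\qquad\langle B,Y\rangle=b.
\end{equation}
Every such solution satisfies $(\sigma_n(A)^2-a^2)\tr P\le\|A\|_F\|B\|_F$.
\end{lemma}
\begin{proof}
Given a solution, $\Omega:=Y^\T A-aI$ is skew and $\Omega^\T\Omega=A^\T A-a^2I$. The second equation gives $\langle\Omega,Y^\T B\rangle=\langle\Omega,(aI+\Omega)P\rangle=\tr(\Omega^\T\Omega P)$. Since $\|\Omega\|_F\le\|A\|_F$, the bound on $\tr P$ follows.

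Suppose first that $\nu$ is a regular normal at some $z=(t,Z,r,X)\in\Gamma$. If $t=0$, then $z+(\{0\}\times\mathcal D)\subseteq\Gamma$. This forces $(a,A)\in\mathcal K$, contrary to \eqref{region}. So $t>0$, and complementarity gives
\[
 Z=tY,\qquad \|Y\|\le1,\qquad -r=\|X\|_*=\langle X,Y\rangle.
\]
Varying $t$ gives $b=\langle B,Y\rangle$. Take simultaneous singular value decompositions $X=\sum x_ju_jv_j^\T$ and $Y=\sum y_ju_jv_j^\T$, where $0\le y_j\le1$, and $y_j=1$ whenever $x_j>0$. If $\X=\mathbb S^n$ we may take $u_j=\pm v_j$. If some $x_i=0$, then replacing $Y$ by $Y-\varepsilon u_iv_i^\T$ keeps the point in $\Gamma$ for small $\varepsilon>0$. Hence $u_i^\T Bv_i\le0$, and
\[
 b=\sum_jy_j\,u_j^\T Bv_j\le\sum_{j\ne i}|u_j^\T Bv_j|\le\|B\|_{(n-1)},
\]
again contrary to \eqref{region}. Thus $X$ is nonsingular.

Near a point with $t>0$ and $X$ nonsingular, $\Gamma$ is a smooth manifold with coordinates $(t,X)$, and $Y=Y(X)$ is the orthogonal polar factor of $X$. So $\nu$ is a regular normal there iff $b=\langle B,Y\rangle$ and $X$ is a critical point on $\X$ of
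\[
 f(X):=\langle A,X\rangle-a\|X\|_*-t\langle B,Y(X)\rangle .
\]
If $\X=\mathbb S^n$, then $f(X^\T)=f(X)$ for all nonsingular real matrices. The gradient at a symmetric $X$ is then symmetric, so in both cases we may test criticality on $\R^{n\times n}$. In the polar coordinates $X=tYP$ with $P\succ0$,
\[
 f=t\big(\langle A,YP\rangle-a\tr P-\langle B,Y\rangle\big).
\]
Differentiating in $P$ and in $Y$ gives the first two equations of \eqref{system}.

Since $\Gamma$ is a cone, $\N_\Gamma(0)$ is the closure of $\bigcup_{z\in\Gamma}\Nh_\Gamma(z)$. Conditions \eqref{region} are open and $\tr P$ is locally bounded, so necessity follows by taking a convergent subsequence of solutions. Conversely, if $(Y,P)$ solves \eqref{system}, then $(Y,P+\varepsilon I)$ solves it for $(b+\varepsilon na,-B-\varepsilon A,a,A)$. This vector is therefore a regular normal, and it tends to $\nu$ as $\varepsilon\downarrow0$.
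\end{proof}

The third lemma is needed only for the upper bounds. It rests on the regular normal cone formula of \cite{LP}.

\begin{lemma}\label{upper}
Let $S$ be $\Gamma$ with $\X=\R^{n\times n}$, or $\gph\partial\|\cdot\|$ on $\R^{n\times n}$. The relation ``$z\in S$ and $\nu\in\Nh_S(z)$'' is expressed by an existential formula with $O(n^2)$ variables and integer polynomials of bounded degree. The formula can be constructed in time polynomial in $n$.
\end{lemma}
\begin{proof}
A smooth embedding $\varphi$ maps tangent cones onto tangent cones. Hence, for a set $S'$ in its domain,
\begin{equation}\label{pull}
 \nu\in\Nh_{\varphi(S')}(\varphi(x))\iff\varphi'(x)^*\nu\in\Nh_{S'}(x).
\end{equation}
The embedding $(t,X,Y)\mapsto(t,tY,-\langle X,Y\rangle,X)$ maps $(0,\infty)\times\gph\partial\|\cdot\|_*$ onto $\Gamma\cap\{t>0\}$. At such a point, $(b,-B,a,A)$ is a regular normal iff $b=\langle B,Y\rangle$ and
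\[
 (G,H):=(A-aY,\,-tB-aX)\in\Nh_{\gph\partial\|\cdot\|_*}(X,Y).
\]
Write $X+Y=U\Diag(\tau)V^\T$ with $U,V$ orthogonal and $\tau\ge0$. Put $y_i=\min(\tau_i,1)$, $\beta=\{i:\tau_i=1\}$, $\widetilde G=U^\T GV$ and $\widetilde H=U^\T HV$. By \cite[Proposition 3.1 and Theorem 3.1]{LP}, the last inclusion holds iff $\widetilde H_{\beta\beta}\in\mathbb S^{|\beta|}_+$, $\mathcal S(\widetilde G_{\beta\beta})\preceq0$, and for $(i,j)\notin\beta\times\beta$,
\[
 \theta^-_{ij}\mathcal S(\widetilde H)_{ij}+(1-\theta^-_{ij})\mathcal S(\widetilde G)_{ij}=0,\qquad
 \theta^+_{ij}\mathcal X(\widetilde H)_{ij}+(1-\theta^+_{ij})\mathcal X(\widetilde G)_{ij}=0.
\]
Here $\theta^\pm_{ij}=(y_i\pm y_j)/(\tau_i\pm\tau_j)$. If the denominator vanishes, the value is $1$ for $\tau_i<1$ and $0$ for $\tau_i>1$. (The sign condition on $\widetilde G_{\beta\beta}$ in \cite{LP} must be read as a condition on its symmetric part.)

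Next let $z=(0,y)$ with $y=(r,X)\in\mathcal D$. The directional derivative of $\Proj_{\mathcal D}$ at $y$ is the projection onto $\mathcal T_{\mathcal D}(y)$ \cite{Zar}. Since $\Gamma=\{(v-\Proj_{\mathcal D}v,\Proj_{\mathcal D}v):v\in\R\times\X\}$, it follows that
\begin{equation}\label{regzero}
 \Nh_\Gamma(0,y)=\mathcal T_{\mathcal D}(y)\times(\mathcal K\cap y^\perp).
\end{equation}
The cone $\mathcal T_{\mathcal D}(y)$ is the whole space if $r+\|X\|_*<0$. Otherwise, by \cite{Wat}, it consists of the $(b,M)$ with $b+\tr(U_1^\T MV_1)+\|U_2^\T MV_2\|_*\le0$. Here $U_1,V_1$ hold the singular vectors for the positive singular values of $X$, and $U_2,V_2$ the remaining ones.

All these conditions, and $z\in\Gamma$ itself, have the required form. Indeed, we take as variables a bounded number of singular value decompositions and Gram factors, the numbers $\theta^\pm_{ij}$, and $0$--$1$ indicators of the index sets.

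Finally, the embedding $\psi(s,Z,W):=(\langle Z,W\rangle,Z,-s,sW)$ maps $(0,\infty)\times\gph\partial\|\cdot\|$ onto $\Gamma\cap\{r<0\}$, and $\psi'(s,Z,W)^*$ is onto. By \eqref{pull}, $(G,H)$ is a regular normal to $\gph\partial\|\cdot\|$ at $(Z,W)$ iff $(0,G,H)=\psi'(1,Z,W)^*\nu$ for some $\nu\in\Nh_\Gamma(\psi(1,Z,W))$.
\end{proof}

\section{Lower bounds for the limiting normal cone to $\gph\partial\|\cdot\|_w$}

Both lower bounds come from one affine family of vectors. Let $n=2h$. Put $\F=\C$ if $\X=\R^{n\times n}$, and $\F=\R$ if $\X=\mathbb S^n$. For $M\in\C^{h\times h}$ write
\[
 [M]:=\begin{pmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{pmatrix},\qquad E:=\Diag(I_h,-I_h).
\]
The map $M\mapsto[M]$ respects products and $[M]^\T=[M^*]$. The matrix $E[M]$ is symmetric iff $M=M^\T$.

Fix a diagonal matrix $\Lambda$ of order $h$ with integer diagonal entries at least $2$, and an integer $\rho\in[0,\tr\Lambda]$. Set
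\[
 L:=h+\tr\Lambda,\qquad c:=\frac{1600L^2-1}{1600L^2+1},\qquad s:=\frac{80L}{1600L^2+1},
\]
so that $c^2+s^2=1$. For a Hermitian $T\in\F^{h\times h}$ define $\nu(T):=(b,-B,c,E)\in(\R\times\X)^2$ by
\begin{equation}\label{instance}
 B:=E\Big[\Lambda+T+\mathrm i\frac sc\Lambda\Big],\qquad
 b:=2c\tr(\Lambda+T)+\frac{2s^2}{c}(2\rho-\tr\Lambda).
\end{equation}
Call an orthogonal projector $\Pi\in\F^{h\times h}$ \emph{admissible} if $\Pi\Lambda=\Lambda\Pi$ and $\tr(\Lambda\Pi)=\rho$. The following proposition is proved in the Appendix.

\begin{proposition}\label{embed}
There is an absolute constant $C_1$ such that the following hold whenever $\|T\|\le1$.
\begin{itemize}
\item[(a)] $\nu(T)\in\N_\Gamma(0)$ iff $\Pi T\Pi\succeq0$ for some admissible $\Pi$.
\item[(b)] If $\dist(\nu(T),\N_\Gamma(0))\le\delta\le L^{-C_1}$, then $\Pi T\Pi\succeq-L^{C_1}\delta I$ for some admissible $\Pi$.
\end{itemize}
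\end{proposition}

\subsection{The size of a formula}

We shall encode a Schubert problem that has a bounded number of conditions but $2^{\Omega(k^2)}$ solutions.

\begin{lemma}\label{schubert}
Let $k\ge1$. For $(F_1,\ldots,F_{100})$ in a nonempty Zariski open subset $\mathcal U$ of $(\C^{2k\times52k})^{100}$, the subspaces $V\subseteq\C^{52k}$ with
\[
 \dim V=2k,\qquad\rank(F_j|_V)\le k\quad(j=1,\ldots,100)
\]
form a finite set with at least $16^{k^2}$ elements.
\end{lemma}
\begin{proof}
For surjective $F_j$, the $j$th condition says that $\dim(V\cap\ker F_j)\ge k$, where $\dim\ker F_j=50k$. This is the Schubert condition of the square partition $(k^k)$. It has codimension $k^2$ in a Grassmannian of dimension $100k^2$. By Kleiman's transversality theorem \cite{Kle}, the number of solutions for general $F_j$ is the intersection number $\chi$ of these $100$ classes.

Intersection numbers of Schubert classes and tensor product multiplicities are both given by products of Schur polynomials \cite[Sections 8.3 and 9.4]{Ful}. Thus $\chi$ is the multiplicity of $\det^{50k}$ in $M^{\otimes100}$, where $M$ is the irreducible $GL_{2k}(\C)$-module with highest weight $(k^k,0^k)$. Write $M^{\otimes50}=\bigoplus_\lambda M_\lambda^{\oplus a_\lambda}$ with distinct irreducible $M_\lambda$ and $a_\lambda\ge1$. Since $M\cong M^*\otimes\det^k$,
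\[
 \chi=\dim\operatorname{End}_{GL_{2k}}(M^{\otimes50})=\sum_\lambda a_\lambda^2\ge\sum_\lambda a_\lambda\ge\frac{(\dim M)^{50}}{\max_\lambda\dim M_\lambda}.
\]
Weyl's formula is $\dim M_\lambda=\prod_{i<j}\big(1+\frac{\lambda_i-\lambda_j}{j-i}\big)$. For $M$, the $k^2$ factors with $i\le k<j$ exceed $3/2$, so $\dim M\ge(3/2)^{k^2}$. The weights $\lambda$ that occur have entries in $[0,50k]$, so
\[
 \dim M_\lambda\le\Big(\prod_{l=1}^{2k}\big(1+\tfrac{50k}{l}\big)\Big)^{2k}=\binom{52k}{2k}^{2k}\le71^{4k^2}.
\]
Finally, $(3/2)^{50}>6\cdot10^8>16\cdot71^4$.
\end{proof}

\begin{theorem}\label{thm-size}
There is an absolute constant $c_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] Let $w_1>w_m$ and $n=508k<m_0$ with an integer $k\ge1$. Every quantifier-free description of $\N_{w,n}$ has degree at least $16^{k^2}$. Every formula of type $(e,d)$ for $\N_{w,n}$ satisfies $(e+1)\log d\ge c_0k^2$.
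\item[(b)] At every point of $\gph\partial\|\cdot\|$ on $\R^{m\times m}$, the limiting normal cone has a formula of type $(O(m^2),O(1))$ and a quantifier-free description of degree $2^{O(m^2)}$.
\end{itemize}
For the spectral norm $m_0=m-1$. Hence, as $m\to\infty$, the optimal worst-case degree without parameters is $2^{\Theta(m^2)}$, and the optimal worst-case number of parameters at a sufficiently large fixed degree is $\Theta(m^2)$.
\end{theorem}
\begin{proof}
(a) Split $h=254k$ into a block of order $52k$, with index $0$, and $101$ blocks of order $2k$. Let $\Lambda$ equal $\lambda_jI$ on block $j$, where $\lambda_j=2(h+1)^j$. Put
\[
 r_0=2k,\qquad r_1=\cdots=r_{100}=k,\qquad r_{101}=1,\qquad\rho=\textstyle\sum_jr_j\lambda_j.
\]
By uniqueness of expansions in base $h+1$, the admissible projectors are exactly the $\Diag(\Pi_0,\ldots,\Pi_{101})$ with $\rank\Pi_j=r_j$.

For $F=(F_1,\ldots,F_{101})\in(\R^{2k\times52k})^{101}$, let $T(F)$ have $(j,0)$ block $F_j$, $(0,j)$ block $F_j^\T$, and all other blocks zero. On the open ball $\mathcal O:=\{F:\|F\|_F<1\}$ we have $\|T(F)\|\le1$. For admissible $\Pi$, the matrix $\Pi T(F)\Pi$ has trace zero. It is therefore positive semidefinite iff $\Pi_jF_j\Pi_0=0$ for all $j\ge1$.

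Let $\Sigma_\C$ be the set of complex tuples $F$ for which some $2k$-dimensional $V\subseteq\C^{52k}$ satisfies
\[
 \rank(F_j|_V)\le2k-r_j\qquad(j=1,\ldots,101).
\]
Define $\Sigma_\R$ in the same way with real $F$ and real $V$. Taking for $V$ the range of $\Pi_0$, we obtain from Proposition \ref{embed}(a) and \eqref{transfer} that
\begin{equation}\label{sandwich}
 \Sigma_\R\cap\mathcal O\ \subseteq\ \Sigma:=\{F\in\mathcal O:\mathcal L\nu(T(F))\in\N_{w,n}\}\ \subseteq\ \Sigma_\C.
\end{equation}
Over a tuple $(F_1,\ldots,F_{100})\in\mathcal U$, the fiber of $\Sigma_\C$ is the union of the hypersurfaces $\{F_{101}:\det(F_{101}|_V)=0\}$, one for each solution $V$ in Lemma \ref{schubert}. They are irreducible, because the determinant is. They are also distinct: if $V\ne V'$, some $F_{101}$ is injective on $V$ and annihilates a nonzero vector of $V'$. Real tuples in $\mathcal U$ are dense among all real tuples, so $\Sigma$ has empty interior.

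Suppose that $\N_{w,n}$ has a quantifier-free description of degree $d$. Substitute the affine map $F\mapsto\mathcal L\nu(T(F))$, and let $f_1,\ldots,f_q$ be those of the resulting polynomials that are not identically zero. At each point of $\Sigma$ some $f_i$ vanishes. Otherwise all signs would be locally constant and the point would be interior to $\Sigma$. So $f_1\cdots f_q$ vanishes on $\Sigma_\R\cap\mathcal O$.

Both $\Sigma_\R$ and $\Sigma_\C$ are images, over their respective fields, of the polynomial map $\varphi$ given by
\[
 F_j=\begin{pmatrix}A_jB_j&C_j\end{pmatrix}g\qquad(j=1,\ldots,101).
\]
Here $g$ is invertible of order $52k$, and $A_j$, $B_j$, $C_j$ are arbitrary of sizes $2k\times(2k-r_j)$, $(2k-r_j)\times2k$ and $2k\times50k$. The polynomial $(f_1\cdots f_q)\circ\varphi$ vanishes on a nonempty open set of real arguments. Hence some $f_i\circ\varphi$ is the zero polynomial, and this $f_i$ vanishes on $\Sigma_\C$. Choose a tuple in $\mathcal U$ for which $f_i(F_1,\ldots,F_{100},\cdot)$ is not identically zero. This polynomial vanishes on at least $16^{k^2}$ distinct irreducible hypersurfaces, so $d\ge16^{k^2}$.

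A formula of type $(e,d)$ gives a quantifier-free description of degree $d^{O(e+1)}$. This proves the second assertion.

(b) A vector $\nu$ is a limiting normal at $z$ iff for every $\varepsilon>0$ there are a point $z'$ of the graph and a regular normal $\nu'$ at $z'$ with $\|z'-z\|_F^2+\|\nu'-\nu\|_F^2<\varepsilon$. By Lemma \ref{upper} this is a formula of type $(O(m^2),O(1))$. Quantifier elimination gives the degree bound.
\end{proof}

\begin{remark}
\rm The bound comes from the passage to limits. By Lemma \ref{reduce} and \eqref{regzero}, the regular normal cone at $(0,\overline W)$ is $\{(G,\mathcal A^*\zeta):\mathcal AG\in\mathcal D,\ \zeta\in\mathcal K\}$. Singular values can be specified through characteristic polynomials, so this cone has a formula of type $(O(m),O(m))$. For the spectral norm and large $m$, Theorem \ref{thm-size} rules out any formula of that type for the limiting cone in the worst case. The constant $508$ has not been optimized.
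\end{remark}

\subsection{The complexity of membership}

Let $l\ge2$ and $q\ge1$, and let $Q_1,\ldots,Q_q\in\F^{l\times l}$ be Hermitian with $\|Q_j\|\le1$. Put $h=(q+1)l$ and
\begin{gather*}
 \lambda_j=j+1\ \ (1\le j\le q),\qquad\lambda_0=l\sum_{j=1}^q\lambda_j,\qquad\rho=(l-1)\lambda_0+\sum_{j=1}^q\lambda_j,\\
 \Lambda=\Diag(\lambda_0I_l,\ldots,\lambda_qI_l),\qquad
 T_0=\begin{pmatrix}0&I&\cdots&I\\ I&Q_1&&\\ \vdots&&\ddots&\\ I&&&Q_q\end{pmatrix}.
\end{gather*}
Then $\|T_0\|\le q+1$ and $L=O(h^2)$.

\begin{lemma}\label{star}
If a unit vector $v\in\F^l$ satisfies $v^*Q_jv\ge0$ for all $j$, then $\Pi T_0\Pi\succeq0$ for some admissible $\Pi$. Conversely, if $\Pi$ is admissible and $\Pi T_0\Pi\succeq-\eta I$ with $0\le\eta\le1/4$, then some unit vector $v\in\F^l$ satisfies $v^*Q_jv\ge-4\sqrt\eta$ for all $j$.
\end{lemma}
\begin{proof}
For the first claim take $\Pi=\Diag(I-vv^*,vv^*,\ldots,vv^*)$. For the second, write $\Pi=\Diag(\Pi_0,\ldots,\Pi_q)$ and $r_j=\rank\Pi_j$. Admissibility gives
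\begin{equation}\label{ranks}
 (l-1-r_0)\lambda_0=\sum_{j=1}^q(r_j-1)\lambda_j.
\end{equation}
The right side has absolute value less than $\lambda_0$, so both sides vanish and $r_0=l-1$. For unit vectors $u$ and $v_j$ in the ranges of $\Pi_0$ and $\Pi_j$, the hypothesis gives
\[
 \begin{pmatrix}\eta&u^*v_j\\ v_j^*u&v_j^*Q_jv_j+\eta\end{pmatrix}\succeq0.
\]
Thus $\|\Pi_0v_j\|^2\le\eta(1+\eta)\le2\eta<1$. The two ranges meet only in $0$, so $r_j\le1$, and \eqref{ranks} forces $r_j=1$. Let $v$ be a unit vector in $\ker\Pi_0$. Then $\|vv^*-v_jv_j^*\|_*=2\|\Pi_0v_j\|\le2\sqrt{2\eta}$, and hence $v^*Q_jv\ge-\eta-2\sqrt{2\eta}\ge-4\sqrt\eta$.
\end{proof}

\begin{theorem}\label{thm-hard}
Fix an integer $\kappa\ge1$ and $\omega\in[0,1)$. For $m>\kappa+1$ let $\|\cdot\|_w=\omega\|\cdot\|_*+(1-\omega)\|\cdot\|_{(\kappa)}$ on $\R^{m\times m}$, and let $n=m-\kappa-1$. The input is a pair $(G,H)$ of rational $m\times m$ matrices.
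\begin{itemize}
\item[(a)] Deciding whether $(G,H)\in\N_{w,n}$ is $\exists\R$-hard. For $\omega=0$, and in particular for the spectral norm, it is $\exists\R$-complete.
\item[(b)] There is an absolute constant $C$ such that, for inputs of Frobenius norm at most $1$, it is NP-hard to distinguish $(G,H)\in\N_{w,n}$ from $\dist((G,H),\N_{w,n})\ge m^{-C}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $f_1,f_2,\ldots$ be finitely many rational polynomials of degree at most $2$ in $x\in\R^{l-1}$, and let $\varrho>0$ be rational. Write $f_j(x)=(1;x)^\T M_j(1;x)$ with $M_j\in\mathbb S^l$. Consider the following Hermitian forms in $v=(v_0,\ldots,v_{l-1})\in\F^l$:
\begin{equation}\label{forms}
 \pm v^*M_jv,\qquad\varrho|v_0|^2-\sum_{i\ge1}|v_i|^2,\qquad\pm\operatorname{Im}(\overline v_0v_i)\quad(i\ge1).
\end{equation}
If a unit vector makes them all nonnegative, then $v_0\ne0$, and $x_i=v_i/v_0$ is a real common zero of the $f_j$ with $\|x\|^2\le\varrho$. Conversely, such a zero gives such a unit vector.

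Divide the forms by an integer $\tau\ge1$ bounding their norms, obtaining $Q_1,\ldots,Q_q$. Put $T=T_0/(q+1)$ and $m=2h+\kappa+1$. The rational pair $\mathcal L\nu(T)$ is computable in polynomial time. By Lemma \ref{star}, Proposition \ref{embed}(a) and \eqref{transfer}, it lies in $\N_{w,n}$ iff the $f_j$ have a common zero with $\|x\|^2\le\varrho$.

(a) With $\varrho=1$, the last problem is $\exists\R$-complete \cite[Lemma 3.9]{Sch}. This proves hardness.

Let $\omega=0$. By Lemmas \ref{reduce} and \ref{upper}, membership is a sentence $\forall\varepsilon>0\,\exists\theta:\phi(\varepsilon,\theta)$ of polynomial length and bounded degree, whose inner part is monotone in $\varepsilon$. We remove the outer quantifier by the standard device of \cite{BC}. Let $\varepsilon_0$ be the infimum of the $\varepsilon>0$ for which the inner part holds. By the bit size bounds in \cite[Theorem 14.16]{BPR}, a positive $\varepsilon_0$ is a root of a nonzero integer polynomial whose coefficients have at most exponentially many bits. So either $\varepsilon_0=0$ or $\varepsilon_0>2^{-2^N}$, with $N$ polynomial in the input length. It suffices to test $\varepsilon=2^{-2^N}$, which is defined by $N$ squarings of $1/2$. Hence the problem lies in $\exists\R$.

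(b) We reduce from one-in-three satisfiability without negations, which is NP-complete \cite[Problem LO4]{GJ}. Take the equations $x_i^2-1=0$ for the variables and $x_i+x_j+x_k+1=0$ for the clauses, with $\varrho=l-1$. We may take $\tau=O(l)$. A satisfiable instance gives $\mathcal L\nu(T)\in\N_{w,n}$.

Conversely, suppose that $\dist(\mathcal L\nu(T),\N_{w,n})\le m^{-C'}$ for a sufficiently large absolute constant $C'$. Since $L=O(m^2)$, it follows from \eqref{transfer}, Proposition \ref{embed}(b) and Lemma \ref{star} that some unit vector $v$ makes all the forms \eqref{forms} at least $-1/(100l)$. The middle form gives $|v_0|^2\ge1/(2l)$. With $z_i=v_i/v_0$, the others give
\[
 \big||z_i|^2-1\big|\le\tfrac1{50},\qquad|\operatorname{Im}z_i|\le\tfrac1{50},\qquad|\operatorname{Re}(z_i+z_j+z_k)+1|\le\tfrac1{50}.
\]
So each $\operatorname{Re}z_i$ is within $1/40$ of its sign, and these signs satisfy every clause.

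Finally, $\|\mathcal L\nu(T)\|_F$ is bounded by a fixed power of $m$. Dividing by that power gives an input of norm at most $1$ and preserves an inverse polynomial gap.
\end{proof}

We end with two consequences. First, let $f$ be linear and $g$ the identity in \eqref{prob}. Then $(0,\overline W)$ is M-stationary iff $-\nabla f\in\N_{w,n}$, so for the norms of Theorem \ref{thm-hard} this test is already $\exists\R$-hard. Second, the graph of $\Proj_{\mathbb B_w}$ is the image of $\gph\partial\|\cdot\|_w$ under $(Z,W)\mapsto(Z+W,W)$. Therefore
\[
 V\in D^*\Proj_{\mathbb B_w}(\overline W)(U)\iff(V,V-U)\in\N_{w,n}.
\]
For the spectral norm, $\mathbb B_w$ is the nuclear norm unit ball. Liu and Pan obtained the coderivative of the projection onto the spectral norm ball. For the nuclear norm ball, deciding membership in the coderivative at $\Diag(\frac12,\frac12,0,\ldots,0)$ is $\exists\R$-complete.

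\section*{Appendix}

\noindent{\bf Proof of Proposition \ref{embed}:}
Write $S:=\Lambda+T$ and $K:=[\mathrm i\Lambda]$. Then $S\succeq I$, $\tr S\le L$, $n\le L$ and $1/(40L)\le s\le1/(20L)$. From \eqref{instance},
\[
 \|B\|_{(n-1)}\le2\tr S-1+\frac{2s}c\tr\Lambda,\qquad b\ge2c\tr S-\frac{2s^2}c\tr\Lambda.
\]
Since $1-c\le s$ and $c\ge1/2$, we get
\begin{equation}\label{margin}
 b-\|B\|_{(n-1)}\ge1-10sL\ge\tfrac12,\qquad\sigma_n(E)^2-c^2=s^2.
\end{equation}
Thus Lemma \ref{top} applies to $\nu(T)$.

We record two identities. Let $\Pi$ be an orthogonal projector commuting with $\Lambda$, and put $\Pi^\perp:=I-\Pi$ and $R:=2\Pi-I$. Then
\begin{gather}
 \big\langle B,E[cI+\mathrm isR]\big\rangle=b+\frac{4s^2}{c}\big(\tr(\Lambda\Pi)-\rho\big),\label{value}\\
 \tfrac12(S+RSR)-R\Lambda=\Pi T\Pi+\Pi^\perp(T+2\Lambda)\Pi^\perp=:P_0.\label{pzero}
\end{gather}

\medskip\noindent{\bf Sufficiency in (a).}
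Let $\Pi$ be admissible with $\Pi T\Pi\succeq0$. Put $Y:=E[cI+\mathrm isR]$ and $P:=[P_0]\succeq0$. Then $Y$ is orthogonal and $\mathcal S(Y^\T E)=cI$, while \eqref{value} gives $\langle B,Y\rangle=b$. We have $S-P_0=R\Lambda+F$, where $F:=\Pi T\Pi^\perp+\Pi^\perp T\Pi$ is Hermitian and anticommutes with $R$. Hence
\[
 Y^\T(B-EP)=\Big[(cI-\mathrm isR)\Big(F+R\Lambda+\mathrm i\frac sc\Lambda\Big)\Big]=\big[cF-\mathrm isRF+c^{-1}R\Lambda\big].
\]
The last bracket contains a Hermitian matrix, so $Y^\T(B-EP)$ is symmetric. If $\F=\R$, then $R$ and $P_0$ are commuting real symmetric matrices, so $Y$ and $YP$ are symmetric. Lemma \ref{top} gives $\nu(T)\in\N_\Gamma(0)$.

\medskip\noindent{\bf Proof of (b).}
Necessity in (a) is the case $\delta=0$. Write $M\approx M'$ if $\|M-M'\|_F\le L^{O(1)}\delta$, with an absolute exponent. This relation is preserved under multiplication by quantities of norm $L^{O(1)}$, which include $1/s$. We use it a bounded number of times and choose $C_1$ larger than all the exponents that arise.

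Take $\nu'\in\N_\Gamma(0)$ within distance $\delta$ of $\nu(T)$. By \eqref{margin}, $\nu'$ satisfies \eqref{region} with at least half the margins in \eqref{margin}. Lemma \ref{top} yields an orthogonal $Y\in\X$ and $P\succeq0$ with $\tr P\le L^{O(1)}$. With $U:=EY$ and $\Delta:=[S]-P$, equations \eqref{system} give
\begin{equation}\label{approx}
 \mathcal S(U)\approx cI,\qquad\mathcal X\Big(U^\T\Big(\Delta+\frac scK\Big)\Big)\approx0,\qquad\langle B,Y\rangle\approx b.
\end{equation}
Let $J:=\mathcal X(U)/s$. Then $U\approx cI+sJ$, and orthogonality of $U$ gives $J^2\approx-I$. With $\Theta:=JK-KJ$, the middle relation in \eqref{approx} becomes
\begin{equation}\label{key}
 2K-\frac sc\Theta\approx J\Delta+\Delta J.
\end{equation}
Since $J^2\approx-I$, the right side approximately commutes with $J$, while $J\Theta\approx-\Theta J$. Taking the commutator of \eqref{key} with $J$ gives $2\Theta-\frac{2s}cJ\Theta\approx0$. This says that $U^\T\Theta\approx0$, so $\Theta\approx0$.

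The matrix $K$ is skew, and its distinct eigenvalues differ by at least $1$. So the nonzero singular values of the map $M\mapsto MK-KM$ are at least $1$, and $J\approx J'$ for a real matrix $J'$ commuting with $K$. Such a matrix commutes with $(K^\T K)^{1/2}=[\Lambda]$ and therefore with $[\mathrm iI]$. Thus $J'=[\mathrm iR']$ for some $R'\in\C^{h\times h}$ commuting with $\Lambda$.

As $J$ is skew, $R'\approx(R')^*$. If $\F=\R$, then $Y\approx E[cI+\mathrm isR']$ and $Y$ is symmetric, so also $R'\approx(R')^\T$. We may therefore replace $R'$ by a Hermitian matrix over $\F$ that commutes with $\Lambda$. From $J^2\approx-I$ we get $(R')^2\approx I$. Hence $R:=\operatorname{sign}(R')$ is a Hermitian involution over $\F$ that commutes with $\Lambda$, and $J\approx J_0:=[\mathrm iR]$.

Put $\Pi:=(I+R)/2$. By \eqref{value} and the last relation in \eqref{approx}, $\tr(\Lambda\Pi)\approx\rho$. Both numbers are integers, so they are equal and $\Pi$ is admissible. Relation \eqref{key} now reads $2K\approx J_0\Delta+\Delta J_0$. Multiplying it on the left by $J_0^\T$ gives $2[R\Lambda]\approx\Delta+J_0^\T\Delta J_0$. By \eqref{pzero},
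\[
 2[P_0]=[S+RSR-2R\Lambda]\approx P+J_0^\T PJ_0\succeq0.
\]
Since $\Pi P_0\Pi=\Pi T\Pi$, we conclude that $\Pi T\Pi\succeq-L^{C_1}\delta I$. \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BC} P. B\"urgisser and F. Cucker, Exotic quantifiers, complexity classes, and complete problems, \emph{Found. Comput. Math.} 9 (2009), 135--170.
\bibitem{Ding} C. Ding, Variational analysis of the Ky Fan $k$-norm, arXiv:1601.07430.
\bibitem{DST} C. Ding, D. Sun and K.-C. Toh, An introduction to a class of matrix cone programming, \emph{Math. Program.} 144 (2014), 141--179.
\bibitem{DSY} C. Ding, D. Sun and J. J. Ye, First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints, \emph{Math. Program.} 147 (2014), 539--579.
\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, \emph{SIAM J. Optim.} 6 (1996), 1087--1105.
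\bibitem{Ful} W. Fulton, \emph{Young Tableaux}, Cambridge University Press, 1997.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{HPD} W. Hou, Y. Peng and C. Ding, An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications, arXiv:2611.14885.
\bibitem{Kle} S. L. Kleiman, The transversality of a general translate, \emph{Compositio Math.} 28 (1974), 287--297.
\bibitem{LP} Y. Liu and S. Pan, Regular and limiting normal cones to the graph of the subdifferential mapping of the nuclear norm, arXiv:1607.04826, revision of January 2017.
\bibitem{LP2} Y. Liu and S. Pan, Several classes of stationary points for rank regularized minimization problems, arXiv:1906.08922.
\bibitem{LPS} Y. Liu, S. Pan and W. Song, Tilt stability of Ky-Fan $\kappa$-norm composite optimization, arXiv:2406.10945.
\bibitem{MO} B. S. Mordukhovich and J. V. Outrata, On second-order subdifferentials and their applications, \emph{SIAM J. Optim.} 12 (2001), 139--169.
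\bibitem{NRS} J. Nie, K. Ranestad and B. Sturmfels, The algebraic degree of semidefinite programming, \emph{Math. Program.} 122 (2010), 379--405.
\bibitem{Rei} M. Reineke, Every projective variety is a quiver Grassmannian, \emph{Algebr. Represent. Theory} 16 (2013), 1313--1314.
\bibitem{RW} R. T. Rockafellar and R. J-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Sch} M. Schaefer, Realizability of graphs and linkages, in \emph{Thirty Essays on Geometric Graph Theory}, Springer, 2013, 461--482.
\bibitem{Wat} G. A. Watson, Characterization of the subdifferential of some matrix norms, \emph{Linear Algebra Appl.} 170 (1992), 33--45.
\bibitem{WZZ} J. Wu, L. Zhang and Y. Zhang, Mathematical programs with semidefinite cone complementarity constraints: constraint qualifications and optimality conditions, \emph{Set-Valued Var. Anal.} 22 (2014), 155--187.
\bibitem{YGY} Y. Yang, B. Gao and Y.-x. Yuan, Variational analysis of determinantal varieties, arXiv:2511.22613.
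\bibitem{YZ} J. J. Ye and J. Zhou, Exact formulas for the proximal/regular/limiting normal cone of the second-order cone complementarity set, arXiv:1605.07293.
\bibitem{Zar} E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in \emph{Contributions to Nonlinear Functional Analysis}, Academic Press, 1971, 237--424.
\end{thebibliography}
\end{document}
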